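# Conditional lower bounds on the parallel complexity of monotone complementarity problems and absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we show that a monotone linear complementarity problem with polynomial condition number, solved to only $\mathcal O(\log n)$ bits, can carry out a long sequential computation. We reduce the evaluation of a Boolean program with $T$ instructions to a symmetric positive definite problem with condition number $T^{2+o(1)}$. Over the nonnegative orthant, its order is $T^{4+o(1)}$ for programs with $(\log T)^{2-\delta}$ registers. Over the semidefinite cone, its order is $T^{2+o(1)}$ for programs with $2^{(\log T)^{1/2-\delta}}$ registers. These reductions are unconditional.

Under the hypothesis that such programs admit no polynomial speed-up with polynomial work, we obtain lower bounds for all methods whose iterations parallelize efficiently. The exponent $1/2$ in the iteration bound $\mathcal O(\sqrt n\log\frac n\epsilon)$ is then optimal for semidefinite problems, and no exponent below $1/4$ is possible for horizontal linear complementarity problems. Moreover, the fixed point algorithm for contractive absolute value equations has the optimal exponent in the contraction gap.

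**Keywords** Linear complementarity problems · Absolute value equations · Interior-point methods · Parallel complexity · Lower bounds

## 1 Introduction

Let $\mathcal K^n$ be the orthant $\mathbb R^n_+$ or the cone of positive semidefinite matrices of order $n$. Given a monotone linear map $M$ and an element $q$, we consider the problem of finding $x,y$ such that

$$x\in\mathcal K^n,\quad y\in\mathcal K^n,\quad y-Mx=q,\quad \langle x,y\rangle=0. \tag{1}$$

Over the orthant, (1) is a special monotone horizontal linear complementarity problem (HLCP). Over the semidefinite cone, it is the semidefinite linear complementarity problem (SDLCP).

Achache and Tabchouche [1] solve monotone HLCP with $\mathcal O(\sqrt n\log\frac n\epsilon)$ full-Newton steps. They apply their method to absolute value equations (AVE) $Av-B|v|=b$ with $\sigma_{\min}(A)>\sigma_{\max}(B)$, compare it with a fixed point algorithm, and propose an extension to symmetric cones. The same iteration bound goes back to [13] for LCP and to [14] for SDLCP. Recent improvements concern symmetric M-matrices [26] and the handicap of sufficient matrices [16]. Both algorithms in [1] repeat a step that parallelizes well. This raises the question of whether any method, however it uses the data, can make do with far fewer such steps.

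Several kinds of lower bounds are known. Those of Todd and Ye [25] and Allamigeon et al. [2] concern path-following methods. Those of Nemirovski [19] and Bubeck et al. [5] hide the objective behind an oracle, and Mulmuley [18] restricts the operations of the machine. Linear programming is P-complete [9], even in an approximate form [22]. However, the standard reduction can double a constraint violation at every gate. It needs a number of accurate bits proportional to the depth of the circuit, so it does not exclude even $\mathcal O(\log n\log\frac1\epsilon)$ iterations.

The closest earlier idea comes from interactive proofs. Fortnow and Lund [10] and Goldwasser et al. [11] use polynomial encodings to keep the error from growing along a computation. We do not claim as new the qualitative principle that hardness can survive at low precision. To our knowledge, the explicit exponents below are new.

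Our aim is to encode $T$ sequential steps in an instance of (1) that is as small and as well conditioned as possible. The main result, Theorem 1, is an unconditional reduction. Under a sequentiality hypothesis stated in Sect. 2.1, it gives the following bounds on the parallel depth of every algorithm with polynomial work. Factors polylogarithmic in the size, the conditioning and $1/\epsilon$ are omitted.

| Problem | Lower bound | Known iteration bound |
|---|---|---|
| Monotone SDLCP of order $n$ | $n^{1/2-o(1)}$ | $n^{1/2}$ [14] |
| Monotone HLCP of order $n$ | $n^{1/4-o(1)}$ | $n^{1/2}$ [1] |
| Symmetric LCP with condition number $\kappa$ | $\kappa^{1/2-o(1)}$ | $\kappa^{1/2}$ [20] |
| AVE with $A=I$, $\sigma_{\max}(B)\le1-1/K$ | $K^{1-o(1)}$ | $K$ (fixed point algorithm) |

Three of the four exponents match. The second does not, and we do not claim that it is optimal. Some hypothesis is unavoidable at present, since any of these bounds implies $\mathrm{NC}\ne\mathrm P$.

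The construction uses fingerprints in the sense of [6], the relaxations of Sherali–Adams [23] and Lasserre [15], and a simplified form of Ta-Shma's code [24]. Sum-of-squares certificates for the distance of codes appear in [12,21].

Section 2 describes the reduction and Sect. 3 analyzes it. Section 4 derives the lower bounds, and Sect. 5 concludes.

We use the following notation. The space $E^n$ is $\mathbb R^n$ in the orthant case and $\mathbb R^{n\times n}$ in the semidefinite case, so that $E^a\otimes E^b=E^{ab}$. Norms are Euclidean (Frobenius), or the induced operator norms. The vector of ones, or the identity matrix, is $e$. A product of semidefinite cones is read as the diagonal blocks of one semidefinite matrix. We write $[\cdot]$ for an indicator, and logarithms have base 2. We call (1) *$\kappa$-conditioned* if $M$ is self-adjoint, $\kappa^{-1}I\preceq M\preceq I$, $\|q\|\le1$, and the solution satisfies $\|x^*\|\le1$.

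## 2 A reduction from programs to complementarity problems

In this section, we state the hypothesis, define the encoding of a state, and give the reduction.

### 2.1 Programs and the sequentiality hypothesis

A *program* has $w\ge2$ Boolean registers, an initial state $z^0\in\Omega:=\mathbb F_2^w$, and $T$ instructions of the form $z_c:=\mathrm{NAND}(z_a,z_b)$. Let $z^t$ be the state after instruction $t$. We denote the registers $a,b,c$ of that instruction by $i(t,1),i(t,2),i(t,3)$. Their contents in $z^{t-1}$ form its *window* $\sigma^t\in\{0,1\}^3$. To evaluate the program is to find the last value written, which is determined by $\sigma^T$.

Algorithms run on a randomized parallel random access machine and succeed with probability at least $2/3$. Depth is parallel time, and work is the total number of operations.

**Hypothesis H[$w$].** There is no $\alpha<1$ for which programs with $T$ instructions and $w(T)$ registers can be evaluated in depth $\mathcal O(T^\alpha)$ and work $T^{\mathcal O(1)}$.

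The hypothesis becomes weaker as $w$ grows. It is false for $w=\mathcal O(\log T)$, because one can tabulate the instructions on all $2^w$ states and compose the tables. For $w/\log T\to\infty$ this takes superpolynomial work, and we know of no other general speed-up. H[$w$] is a worst-case form of the assumption that iterated hashing is inherently sequential [4,17]. Polynomial speed-ups as a notion of hardness were studied by Condon [7].

### 2.2 Certified fingerprints

We replace a state $z$ by a unit vector $\varphi(z)$ such that different states are almost orthogonal. A mixture with a fraction $\omega$ of wrong states then has defect almost exactly $\omega$, however many bits are wrong. Hence an instruction hardly amplifies the defect. The difficulty is to enforce this with a small cone, which necessarily contains more than true mixtures.

**Definition 1** Let $0<\eta<1$ and $\Gamma\ge1$. A *certified fingerprint* with parameters $(\eta,D,S,\Gamma)$ consists of

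- maps $\varphi:\Omega\to\mathcal K^D$ and $X:\Omega\to\mathcal K^S$,
- orthogonal maps $U_1,\dots,U_w$ of $E^D$,
- linear maps $m:E^S\to\mathbb R$ and $\Phi:E^S\to E^D$,
- linear maps $B_{i\beta}$ from $E^S$ to a Euclidean space, for $1\le i\le w$ and $\beta\in\{0,1\}$,

such that the following hold for all $z,i,\beta$.

(F1) $\|\varphi(z)\|=1$ and $U_i\varphi(z)=\varphi(z+e_i)$, where $e_i$ is the $i$-th unit vector of $\Omega$.

(F2) $m(X(z))=1$, $\Phi X(z)=\varphi(z)$ and $B_{iz_i}X(z)=0$. The norms of $X(z)$, $m$, $\Phi$ and $B_{i\beta}$ are at most $\Gamma$.

(F3) For every $\xi\in\mathcal K^S$, we have $m(\xi)\ge0$ and

$$0\le\langle\varphi(z),\Phi\xi\rangle\le\eta^{[z_i\ne\beta]}\,m(\xi)+\Gamma\|B_{i\beta}\xi\|. \tag{2}$$

We call $m(\xi)$ the mass of $\xi$. The equation $B_{i\beta}\xi=0$ asserts that register $i$ contains $\beta$. By (2), a point making a false assertion has small overlap with the true state.

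### 2.3 The reduction

Fix a certified fingerprint. For $1\le t\le T$ and $\sigma\in\{0,1\}^3$, introduce a variable $\xi_{t\sigma}\in\mathcal K^S$. Put $U_{t\sigma}=U_{i(t,3)}$ if $\mathrm{NAND}(\sigma_1,\sigma_2)\ne\sigma_3$, and $U_{t\sigma}=I$ otherwise. For each $t$, impose

$$B_{i(t,j),\sigma_j}\,\xi_{t\sigma}=0\quad(\sigma\in\{0,1\}^3,\ j=1,2,3),\qquad \sum_\sigma m(\xi_{t\sigma})=1, \tag{3}$$

$$\sum_\sigma\Phi\xi_{t\sigma}=\begin{cases}\varphi(z^0),&t=1,\\ \sum_\sigma U_{t-1,\sigma}\Phi\xi_{t-1,\sigma},&t>1.\end{cases} \tag{4}$$

We write (3)–(4) as $\mathcal A\xi=b$, with $\xi\in\mathcal K^n$ and $n=8TS$. Only $z^0$ and the instructions are needed to form this system. The reduction is given in Fig. 1.

> **Input:** a program with $T$ instructions, and the type of cone.
>
> **begin**
>
> Construct the fingerprint of Lemma 5 or Lemma 6;
>
> replace it by its least power (Lemma 2) with $\eta\le1/(2T)$;
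>
> form $\mathcal A$ and $b$, and set $\lambda:=1/(44\Gamma^2T)$;
>
> $M:=(\mathcal A^*\mathcal A+\lambda^2I)/(100\Gamma^2)$; $\quad q:=-\mathcal A^*b/(200\Gamma^3\sqrt T)$;
>
> round $M$ and $q$ to $\mathcal O(\log T)$ bits per entry;
>
> obtain a point $\hat x$ within distance $1/T$ of the solution of (1);
>
> return the window $\sigma$ that maximizes $m(\hat x_{T\sigma})$.
>
> **end**

**Fig. 1** Algorithm 2.3

## 3 Complexity analysis of the reduction

We first show that approximate solutions of (3)–(4) follow the program. We then construct the fingerprints and bound the size of the instance.

### 3.1 Propagation of the error

**Lemma 1** *Let $\eta\le1/(2T)$. Then $\|\mathcal A\|\le7\Gamma$, and $\mathcal A\xi=b$ has a solution in $\mathcal K^n$ of norm at most $\Gamma\sqrt T$. Moreover, every $\xi\in\mathcal K^n$ with residual $\varrho=\|\mathcal A\xi-b\|$ satisfies*

$$\sum_{\sigma\ne\sigma^T}m(\xi_{T\sigma})\le10\Gamma\sqrt T\varrho,\qquad m(\xi_{T\sigma^T})\ge1-11\Gamma\sqrt T\varrho .$$

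*Proof* By the Cauchy–Schwarz inequality, the three kinds of equations contribute at most $3\Gamma^2\|\xi\|^2$, $8\Gamma^2\|\xi\|^2$ and $32\Gamma^2\|\xi\|^2$ to $\|\mathcal A\xi\|^2$. Hence $\|\mathcal A\|\le7\Gamma$. A solution is given by $\xi_{t\sigma^t}=X(z^{t-1})$, with all other variables zero.

Now let $\xi\in\mathcal K^n$, and let $r_t$ be the norm of the residual of the equations with index $t$. Put

$$p_{t\sigma}=\langle\varphi(z^{t-1}),\Phi\xi_{t\sigma}\rangle,\qquad a_t=1-\sum_\sigma p_{t\sigma},\qquad \omega_t=\sum_{\sigma\ne\sigma^t}m(\xi_{t\sigma}).$$

For each $\sigma\ne\sigma^t$, apply (2) to a register in which $\sigma$ is wrong. For $\sigma^t$, apply it to any register of the window. The eight error terms add up to at most $3\Gamma r_t$. Since the total mass is at most $1+r_t$, we obtain

$$\sum_{\sigma\ne\sigma^t}p_{t\sigma}\le\eta\omega_t+3\Gamma r_t,\qquad (1-\eta)\omega_t\le a_t+4\Gamma r_t=:d_t. \tag{5}$$

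By (F1), $U_{t\sigma}^*\varphi(z^t)$ is the fingerprint of some state, and this state is $z^{t-1}$ when $\sigma=\sigma^t$. Take the inner product of (4), at index $t+1$, with $\varphi(z^t)$. The terms with $\sigma\neq\sigma^t$ on the right are nonnegative by (2). Therefore

$$a_{t+1}\le1-p_{t\sigma^t}+r_{t+1}\le a_t+\eta\omega_t+3\Gamma r_t+r_{t+1}\le\frac{d_t}{1-\eta}+r_{t+1}.$$

Also $a_1\le r_1$. Thus $d_1\le5\Gamma r_1$ and $d_{t+1}\le d_t/(1-\eta)+5\Gamma r_{t+1}$. As $(1-\eta)^T\ge1/2$, (5) gives

$$\omega_T\le10\Gamma\sum_tr_t\le10\Gamma\sqrt T\varrho .$$

The last claim follows because the total mass at index $T$ is at least $1-\varrho$. □

### 3.2 Construction of the fingerprints

The next lemma reduces $\eta$ while paying for the certificate only once. This is what makes the exponent depend on $D$ and not on $S$.

**Lemma 2** *For every $k\ge1$, a certified fingerprint with parameters $(\eta,D,S,\Gamma)$ yields one with parameters $(\eta^k,D^k,S',3\sqrt k\,\Gamma)$, where $S'\le kD^{k-1}S$.*

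*Proof* Use $\varphi(z)^{\otimes k}$ and $U_i^{\otimes k}$. A point of the new cone is $Y=(Y_1,\dots,Y_k)$ with $Y_j\in\mathcal K^{D^{j-1}S}$. The new $X(z)$ has components $\varphi(z)^{\otimes(j-1)}\otimes X(z)$. Define

$$m'(Y)=m(Y_1),\qquad \Phi'Y=(I\otimes\Phi)Y_k,$$

and let $B'_{i\beta}Y$ list the vectors

$$u_j=(I\otimes B_{i\beta})Y_j\quad(j\le k),\qquad v_j=(I\otimes m)Y_{j+1}-(I\otimes\Phi)Y_j\quad(j<k).$$

Then $\|B'_{i\beta}\|\le\sqrt5\,\Gamma$, and (F1) and (F2) follow.

For (F3), fix $z$ and let $\xi_j\in E^S$ be the contraction of $Y_j$ with $\varphi(z)^{\otimes(j-1)}$ in its first $j-1$ factors. This contraction has norm one. It also preserves the cone, for vectors as well as for semidefinite matrices. With $p_j=\langle\varphi(z),\Phi\xi_j\rangle$ and $\theta=\eta^{[z_i\ne\beta]}$, we get

$$0\le p_j\le\theta\,m(\xi_j)+\Gamma\|u_j\|,\qquad m(\xi_{j+1})\le p_j+\|v_j\|.$$

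Consequently,

$$0\le\langle\varphi(z)^{\otimes k},\Phi'Y\rangle=p_k\le\theta^km'(Y)+\Gamma\sqrt{2k}\,\|B'_{i\beta}Y\|. \qquad\square$$

To verify (F3), it is enough to prove two inequalities between functions on $\Omega$ in a suitable form.

**Lemma 3** *Let $\varphi,X,U_i,m,\Phi$ satisfy (F1), $m(X(z))=1$ and $\Phi X(z)=\varphi(z)$. Suppose that $m(\xi)\ge0$ and $\Phi\xi\in\mathcal K^D$ for all $\xi\in\mathcal K^S$. Let $l_{i\beta}$ be linear functionals with $l_{i\beta}(X(z))=[z_i\ne\beta]$. Assume that:*

*(a) the norms of $X(z)$, $m$, $\Phi$ and $l_{i\beta}$ are at most $S$;*

*(b) the cone of functions $\mathcal C=\{\langle W,X(\cdot)\rangle:W\in\mathcal K^S\}$ is invariant under translations of $\Omega$, and each $f\in\mathcal C$ with $f\le2$ has a representation with $\|W\|\le2S$;*

*(c) $\langle\varphi(z),\varphi(z')\rangle=\tau(z+z')$, where $1-\tau\in\mathcal C$ and $\eta+[z_i=0]-\tau(z)\in\mathcal C$ for all $i$.*

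*Then these data extend to a certified fingerprint with parameters $(\eta,D,S,6S)$.*

*Proof* Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\mathrm{span}\{X(z):z\in\Omega\}$. Put $B_{i\beta}\xi=(\Pi\xi,\,l_{i\beta}(\xi))$. Only the upper bound in (2) needs proof.

Let $z_i\ne\beta$. By (b) and (c), there is $W\in\mathcal K^S$ with $\|W\|\le2S$ such that

$$\eta+[z'_i\ne\beta]-\tau(z+z')=\langle W,X(z')\rangle\quad\text{for all }z'.$$

The functional

$$\xi\mapsto\eta\,m(\xi)+l_{i\beta}(\xi)-\langle\varphi(z),\Phi\xi\rangle-\langle W,\xi\rangle$$

therefore vanishes on every $X(z')$. Its norm is at most $5S$, so its value is at least $-5S\|\Pi\xi\|$. Since $\langle W,\xi\rangle\ge0$ on the cone, (2) follows. For $z_i=\beta$, use $1-\tau\in\mathcal C$ in the same way. □

Both constructions start from a polynomial code. Let $F$ be a field of characteristic two with $Q$ elements. Let $2\le h\le Q$ and $h^\ell\ge w$, and assign distinct exponent vectors $a(i)\in\{0,\dots,h-1\}^\ell$ to the registers. For $0\le j\le\ell$, $r\in F^j$ and a string $a$ of length $\ell-j$, define

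$$P_{j,a,r}(z)=\sum_{i:\ a(i)\text{ ends with }a}z_i\,r_1^{a_1(i)}\cdots r_j^{a_j(i)}.$$

For $j=\ell$ we write $P_r(z)$, and we put $\mu(z)=\Pr_{r\in F^\ell}[P_r(z)=0]$. For $r\in F^{j-1}$ and $\zeta\in F$,

$$P_{j,a,(r,\zeta)}=\sum_{u=0}^{h-1}\zeta^u\,P_{j-1,(u,a),r}. \tag{6}$$

The $h$ coefficients in (6) form an $\mathbb F_2$-linear map $\Omega\to F^h$, which we call a *view* of level $j$. There are at most $\ell Q^{\ell-1}$ views. Each $z_i$ is a function of a view of level 1, and each $P_r$ is a function of a view of level $\ell$.

A *cell* is a nonempty fiber of a view. Let $\mathcal N$ be the cone generated by the indicators of the cells. It is translation invariant and contains every nonnegative function of a single view.

**Lemma 4** *We have $1-\mu\in\mathcal N$, and $\ell h/Q+[z_i=0]-\mu(z)\in\mathcal N$ for all $i$.*

*Proof* The first function is the average of the indicators $[P_r\ne0]$.

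For the second, let $a^j$ consist of the last $\ell-j$ entries of $a(i)$, and put $\mu_j=\Pr_{r\in F^j}[P_{j,a^j,r}=0]$. Then $\mu_0=[z_i=0]$ and $\mu_\ell=\mu$. For fixed $r\in F^{j-1}$, the value $P_{j-1,a^{j-1},r}$ is one of the coefficients in (6). A nonzero polynomial of degree less than $h$ has fewer than $h$ roots. Hence

$$h/Q+[P_{j-1,a^{j-1},r}=0]-\Pr_\zeta[P_{j,a^j,(r,\zeta)}=0]$$

is a nonnegative function of one view. Averaging over $r$ gives $h/Q+\mu_{j-1}-\mu_j\in\mathcal N$. It remains to sum over $j$. □

**Lemma 5** *If $\ell h<Q$, there is a certified fingerprint over the orthant with*

$$\eta=\ell h/Q,\qquad D=Q^{\ell+1},\qquad S\le\ell Q^{\ell-1+h},\qquad\Gamma=6S .$$

*Proof* Let $\varphi(z)$ have entries $Q^{-\ell/2}[P_r(z)=a]$, indexed by $(r,a)\in F^\ell\times F$. Then $\tau=\mu$, and $U_i$ is a permutation. Let $X(z)$ list the indicators of all cells of all views, so that $\mathcal C=\mathcal N$.

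The functional $m$ sums the coordinates belonging to one fixed view. The functional $l_{i\beta}$ sums those cells of a view containing $z_i$ on which $z_i\ne\beta$. The entry $(r,a)$ of $\Phi$ is $Q^{-\ell/2}$ times the sum of those cells, of the view determining $P_r$, on which $P_r=a$. Each column of $\Phi$ has at most $Q$ nonzero entries, so all norms in (a) are at most $\sqrt S$.

If $W\ge0$ represents a function bounded by 2, then every entry of $W$ is at most 2, since cells are nonempty. This gives (b), and Lemma 4 gives (c). □

Over the semidefinite cone, we can make $D$ almost as small as $1/\eta$. We use the following result of Alon et al. [3]. For $N\ge1$ and $0<\nu<1$, one can construct, in time polynomial in $N/\nu$, a multiset $G\subset\mathbb F_2^N$ of size at most $4(N/\nu)^2$ on which every nontrivial character has mean of absolute value at most $\nu$.

**Lemma 6** *Let $h=2$, $\nu=\sqrt{2\ell/Q}<1$ and $d=(\ell+1)\log Q$. Let $s,p\ge2$ be integers with $2\nu^{1-1/s}<1$. There is a certified fingerprint over the semidefinite cone with*

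$$\eta=(2\nu^{1-1/s})^{2p},\qquad D\le2^{sd}(2sd/\nu)^{2p},\qquad S\le(\ell Q^{\ell+1})^{p+1},\qquad\Gamma=6S .$$

*Proof* We proceed in four steps.

*Step 1: sums of squares.* Let $\mathcal B$ be the set of characters of $\Omega$ that are functions of a single view. It contains the trivial character, and $|\mathcal B|\le\ell Q^{\ell+1}$. A function has *degree $j$* if it is a linear combination of products of $j$ elements of $\mathcal B$. Let $\Sigma_j$ be the cone of sums of squares of such functions. It is translation invariant, and $\Sigma_j\Sigma_{j'}\subset\Sigma_{j+j'}$. The indicator of a cell has degree one and equals its own square, so $\mathcal N\subset\Sigma_1$.

Fix a register $i$. Write $f\le_jg$ if $g-f$ agrees on $\{z_i=1\}$ with an element of $\Sigma_j$. We have

$$\mu-\mu^2=\mathbb E_r\big([P_r=0]-\mu\big)^2\in\Sigma_1 .$$

Together with Lemma 4, this gives

$$\mu^2\le_1\nu^2. \tag{7}$$

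We also need a product rule. If $f,g$ have degrees $j,j'$, and $f^2\le_ja$, $g^2\le_{j'}a'$ for positive constants $a,a'$, then

$$f^2g^2\le_{j+j'}aa'. \tag{8}$$

Indeed, $aa'-f^2g^2=a(a'-g^2)+g^2(a-f^2)$.

*Step 2: the code.* For $u=(r,c)\in F^{\ell+1}\cong\mathbb F_2^d$, put $\chi_u(z)=(-1)^{\mathrm{Tr}(cP_r(z))}$, where $\mathrm{Tr}:F\to\mathbb F_2$ is the trace. Then $\chi_u\in\mathcal B$ and $\mathbb E_u\chi_u=\mu$.

Let $V=(\mathbb F_2^d)^s$, and let $G\subset V$ be the multiset of [3] with bias $\nu$. A *walk* $\pi$ consists of $v_1\in V$ and $g_1,\dots,g_{p-1}\in G$, with $v_{j+1}=v_j+g_j$. Let $u_j$ be the block of $v_j$ with index $j \bmod s$. Define

$$\chi_\pi=\prod_{j=1}^p\chi_{u_j},\qquad \gamma=\mathbb E_\pi\chi_\pi .$$

Let $D$ be the number of walks, $\psi(z)=D^{-1/2}(\chi_\pi(z))_\pi$ and $\varphi(z)=\psi(z)\psi(z)^T$. Then $\tau=\gamma^2$, and $U_i$ is conjugation by $\mathrm{Diag}(\chi_\pi(e_i))$.

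*Step 3: $\gamma^2\le_p\eta$.* Give $\mathbb R^V$ the inner product of the uniform distribution. Let $Hf(v)=\mathbb E_{g\in G}f(v+g)$, let $J$ be the projector onto the constants, and put $R=H-J$. The characters of $V$ diagonalize $H$, so $\|R\|\le\nu$. Let $Z_j$ multiply $f(v)$ by $\chi_u(z)$, where $u$ is the block of $v$ with index $j\bmod s$. For an interval $I=\{a,\dots,b\}$, put

$$\gamma_I=\langle1,Z_aHZ_{a+1}\cdots HZ_b1\rangle,\qquad c_I=\langle1,Z_aRZ_{a+1}\cdots RZ_b1\rangle .$$

Both have degree $|I|$, and $\gamma=\gamma_{\{1,\dots,p\}}$. Substituting $H=J+R$ gives

$$\gamma_I=\sum c_{I_1}\cdots c_{I_k}, \tag{9}$$

where the sum runs over the $2^{|I|-1}$ partitions of $I$ into consecutive intervals.

Suppose first that $|I|\le s$. Given the steps $g_j$, the $u_j$ with $j\in I$ are translates of distinct blocks of the uniform vector $v_a$. They are therefore independent and uniform, and $\gamma_I=\mu^{|I|}$. Since $c_I=\mu$ for $|I|=1$, induction in (9) shows that $c_I=0$ for $2\le|I|\le s$.

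For general $I$, put $f_b=Z_b1$ and $f_j=Z_jRf_{j+1}$. Then $\|f_b\|^2=1$ and $c_I=\langle1,f_a\rangle$. Each $Z_j$ is an isometry, so the expressions

$$\nu^2\|f_{j+1}\|^2-\|f_j\|^2=\langle f_{j+1},(\nu^2I-R^2)f_{j+1}\rangle,\qquad \|f_a\|^2-\langle1,f_a\rangle^2$$

are positive semidefinite quadratic forms in functions of degree $|I|$. They belong to $\Sigma_{|I|}$, and hence $c_I^2\le_{|I|}\nu^{2(|I|-1)}$.

Using (7) for $|I|=1$, the vanishing of $c_I$ for $2\le|I|\le s$, and the last bound for $|I|>s$, we obtain in every case

$$c_I^2\le_{|I|}\nu^{2|I|(1-1/s)} .$$

Apply (8) to each term of (9) for $I=\{1,\dots,p\}$. Then use the identity

$$N\sum_{j=1}^Nt_j^2-\Big(\sum_{j=1}^Nt_j\Big)^2=\sum_{j<j'}(t_j-t_{j'})^2$$

with $N=2^{p-1}$. This gives $\gamma^2\le_p4^{p-1}\nu^{2p(1-1/s)}\le\eta$.

*Step 4: the certificate.* We have $1-\tau=\mathbb E_\pi(\chi_\pi-\gamma)^2\in\Sigma_p$. Together with Step 3,

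$$\eta+[z_i=0]-\tau=[z_i=1](\eta-\tau)+[z_i=0](\eta+1-\tau)\in\Sigma_{p+1}.$$

Let $\mathcal I$ be the set of distinct products of $p+1$ elements of $\mathcal B$. Put $S=|\mathcal I|$ and $X(z)=(\chi(z)\chi'(z))_{\chi,\chi'\in\mathcal I}$. Then $\|X(z)\|=S$ and $\mathcal C=\Sigma_{p+1}$. Denoting the trivial character by $1$, define

$$m(\xi)=\xi_{1,1},\qquad \Phi\xi=D^{-1}(\xi_{\chi_\pi,\chi_{\pi'}})_{\pi,\pi'},\qquad l_{i\beta}(\xi)=\tfrac12\big(\xi_{1,1}-(-1)^\beta\xi_{1,(-1)^{z_i}}\big).$$

These maps have norm at most one, and $\Phi$ preserves semidefiniteness. The mean of $X(z)$ over $\Omega$ is the identity. So if $W\succeq0$ represents $f\le2$, then $\|W\|\le\mathrm{tr}\,W=\mathbb Ef\le2$. All assumptions of Lemma 3 hold. □

The linear maps in Lemmas 5 and 6 can be computed, to any polynomial number of bits, in time polynomial in $S,D,Q,w$. Only $\Pi$ needs comment. The span of the $X(z)$ is the range of their second-moment matrix. Its entries are densities of affine subspaces or means of characters, and these are found by Gaussian elimination over $\mathbb F_2$.

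### 3.3 Size and conditioning

We can now state the main result.

**Theorem 1** *Fix $\delta>0$, and consider programs with $T$ instructions and $w$ registers, for $T$ sufficiently large. Algorithm 2.3 constructs, deterministically, in depth $T^{o(1)}$ and work $T^{\mathcal O(1)}$, a $\kappa$-conditioned instance of (1) with $\kappa\le T^{2+o(1)}$ and entries of $\mathcal O(\log T)$ bits, in each of the following cases.*

*(a) The cone is the orthant, $w\le(\log T)^{\ell-\delta}$ for a fixed integer $\ell\ge2$, and $n\le T^{\ell+2+o(1)}$.*

*(b) The cone is semidefinite, $w\le2^{(\log T)^{1/2-\delta}}$, and $n\le T^{2+o(1)}$.*

*From any point within distance $1/T$ of the solution, the value of the program is recovered in depth $T^{o(1)}$ and work $T^{\mathcal O(1)}$.*

*Proof* Put $s=\lceil\log\log T\rceil$ and $Q=2^{s^2}$. Let $(\eta_0,D_0,S_0,\Gamma_0)$ be the parameters of the initial fingerprint.

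In case (a), use Lemma 5 with $h=\lceil w^{1/\ell}\rceil$. Then

$$\log\frac1{\eta_0}=(1-o(1))s^2,\qquad\log D_0=(\ell+1)s^2,\qquad\log S_0=\mathcal O(hs^2)=o(\log T).$$

In case (b), use Lemma 6 with $\ell=\lceil\log w\rceil$ and $p=d=(\ell+1)s^2$. Since $\log(sd)=\mathcal O(s)$ and $\log\frac1\nu=(\frac12-o(1))s^2$, we have

$$\log\frac1{\eta_0}=(1-o(1))ps^2,\qquad\log D_0\le(1+o(1))ps^2,\qquad\log S_0=\mathcal O(\ell^2s^4)=o(\log T).$$

Thus $\log D_0\le(c+o(1))\log(1/\eta_0)$, with $c=\ell+1$ in case (a) and $c=1$ in case (b).

Let $k$ be least with $\eta_0^k\le1/(2T)$. Then $k=\mathcal O(\log T)$ and $D_0^{k-1}\le T^{c+o(1)}$. Lemma 2 gives a fingerprint with $S\le T^{c+o(1)}$ and $\Gamma=T^{o(1)}$, and we round $\Gamma$ up to an integer. Hence $n=8TS\le T^{c+1+o(1)}$, as claimed.

The initial fingerprint is computed sequentially in time $T^{o(1)}$. Each entry of $\mathcal A$ and $b$ is obtained from its entries by products of $\mathcal O(k)$ factors and matrix multiplication. The remaining construction therefore has polylogarithmic depth and polynomial work.

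Let $\xi^*$ minimize $\|\mathcal A\xi-b\|^2+\lambda^2\|\xi\|^2$ over $\mathcal K^n$. Comparison with the exact solution in Lemma 1 gives

$$\|\xi^*\|\le\Gamma\sqrt T,\qquad\|\mathcal A\xi^*-b\|\le\lambda\Gamma\sqrt T=\frac1{44\Gamma\sqrt T}.$$

By Lemma 1, $m(\xi^*_{T\sigma})$ is at least $3/4$ for $\sigma=\sigma^T$ and at most $1/4$ for every other $\sigma$.

The optimality conditions say that $\xi^*/(2\Gamma\sqrt T)$ solves (1) for the unrounded data. This solution has norm at most $1/2$. Since $\|b\|=\sqrt{T+1}$, we also have $\|q\|\le1/2$. The eigenvalues of $M$ lie in $[4/\kappa,1/2]$, where

$$\kappa=(880\Gamma^3T)^2=T^{2+o(1)}.$$

Round $M$, keeping it self-adjoint, and $q$ with errors of norm at most $T^{-5}$. The eigenvalues remain in $[1/\kappa,1]$. Solutions of the two problems satisfy $\langle x-x',y-y'\rangle\le0$, so the solution moves by at most $2\kappa T^{-5}\le1/T$. The rounded problem is therefore $\kappa$-conditioned.

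If $\hat x$ is within $1/T$ of its solution, then $\|2\Gamma\sqrt T\hat x-\xi^*\|\le4\Gamma/\sqrt T$. The eight masses change by at most $4\Gamma^2/\sqrt T=o(1)$, so the largest still belongs to $\sigma^T$. □

## 4 Lower bounds

In this section, we apply Theorem 1 to general algorithms, to interior-point methods and to AVE. The three hypotheses used are

- (H1) H[$(\log T)^{2-\delta}$] for some $\delta>0$;
- (H2) H[$(\log T)^{c}$] for some constant $c$;
- (H3) H[$2^{(\log T)^{1/2-\delta}}$] for some $\delta>0$.

Each implies the next.

**Theorem 2** *Consider algorithms that solve $\kappa$-conditioned problems to distance $\epsilon$, with work polynomial in the input length, $\kappa$ and $1/\epsilon$. Let $c$ be any constant and $L=\log(n\kappa/\epsilon)$.*

*(i) Under (H1), none has depth $\mathcal O(n^\alpha L^c)$ over the orthant with $\alpha<1/4$.*

*(ii) Under (H2), none has depth $\mathcal O(\kappa^\alpha L^c)$ over the orthant with $\alpha<1/2$.*

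*(iii) Under (H3), none has depth $\mathcal O(n^\alpha L^c)$ over the semidefinite cone with $\alpha<1/2$.*

*This remains true if the data have $\mathcal O(\log n)$ bits per entry and $\kappa,1/\epsilon\le n^{\mathcal O(1)}$.*

*Proof* Use such an algorithm in Algorithm 2.3 with $\epsilon=1/T$, so that $L=\mathcal O(\log T)$. For (i), take $\ell=2$ in Theorem 1(a). For (ii), take $\ell$ large enough. For (iii), use Theorem 1(b). The total depth is $T^{4\alpha+o(1)}$ in the first case and $T^{2\alpha+o(1)}$ in the other two, and the work is polynomial. This contradicts the hypothesis. □

The exponent in (ii) is attained by the accelerated projected gradient method [20]. Without the sign constraints, the same quadratic program is solved in polylogarithmic depth by matrix inversion [8].

Feasible methods such as that of [1] are given a point near the central path. This does not help. Call an iteration *parallelizable* if it can be executed with work $n^{\mathcal O(1)}$ and depth $n^{o(1)}$. This covers polylogarithmically many rounds of matrix products, inversions and comparisons on numbers of polynomial length.

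**Corollary 1** *Suppose that a method with parallelizable iterations, started at the $\mu_0$-center of a monotone problem of order $n$, finds a feasible pair with gap at most $\epsilon$ in $\mathcal O(n^\alpha\log^c(n\mu_0/\epsilon))$ iterations. Then $\alpha\ge1/4$ for HLCP under (H1), and $\alpha\ge1/2$ for SDLCP under (H3).*

*Proof* We add an artificial variable, as in [13], to the instance of Theorem 1. Put $r=4e-Me-q$ and $q_0=4+\langle r,e\rangle$. Consider the monotone problem over $\mathcal K^n\times\mathbb R_+$ given by

$$y=Mx+x_0r+q,\qquad y_0=q_0-\langle r,x\rangle .$$

The point $(x,x_0,y,y_0)=(e,1,4e,4)$ is its center for $\mu_0=4$. Since $\|r\|\le5\sqrt n+1$ and $\|x^*\|\le1$,

$$q_0-\langle r,x^*\rangle\ge(4+3n-\sqrt n)-(5\sqrt n+1)=3(\sqrt n-1)^2\ge0 .$$

Thus $(x^*,0)$ solves the enlarged problem. Let $(y^*,y_0^*)$ be its slack. Every feasible pair satisfies

$$\kappa^{-1}\|x-x^*\|^2\le\langle x-x^*,y-y^*\rangle+x_0(y_0-y_0^*)\le\langle x,y\rangle+x_0y_0 .$$

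A gap of $\epsilon=T^{-5}$ therefore gives $\|x-x^*\|\le1/T$, and we conclude as in Theorem 2.

In the semidefinite case, one may use a single matrix of order $n+1$ by letting the operator act as the identity on the new off-diagonal entries. This preserves monotonicity, the center, the solution and the inequality $\kappa^{-1}\|x-x^*\|^2\le\text{gap}$. □

No assumption is made here on the barrier, the neighborhood, the search direction or the step size. Finally, we consider the equations treated in [1].

**Corollary 2** *Consider the AVE $v-B|v|=b$ with $\|B\|\le1-1/K$, and algorithms that solve it to distance $\epsilon$ with work polynomial in the input length, $K$ and $1/\epsilon$. Let $c$ be any constant and $L=\log(nK(1+\|b\|)/\epsilon)$. Under (H2), none has depth $\mathcal O(K^\alpha L^c)$ with $\alpha<1$. Under (H1), none has depth $\mathcal O(n^\alpha L^c)$ with $\alpha<1/4$.*

*Proof* Take the instance of Theorem 1(a), with $K=\sqrt\kappa=T^{1+o(1)}$. Substituting $x=|v|+v$ and $Ky=|v|-v$ turns (1) into the AVE with

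$$B=(I+KM)^{-1}(I-KM),\qquad b=-K(I+KM)^{-1}q .$$

These data are computed in polylogarithmic depth [8], and $\|b\|\le K$. The eigenvalues of $KM$ lie in $[1/K,K]$, so

$$\|B\|\le\frac{K-1}{K+1}\le1-\frac1K .$$

An error of $1/(2T)$ in $v$ gives an error of at most $1/T$ in $x$. The argument of Theorem 2 applies. □

The fixed point algorithm $v:=B|v|+b$ needs $\mathcal O(KL)$ matrix-vector products. Under (H2), its exponent in $K$ cannot be lowered by any algorithm with polynomial work and only polylogarithmic dependence on $n$ and $1/\epsilon$, even one that inverts arbitrary matrices.

## 5 Conclusion and future works

We have encoded $T$ steps of a computation with few registers in a positive definite complementarity problem with condition number $T^{2+o(1)}$, which needs to be solved to only $\mathcal O(\log T)$ bits. Under the stated sequentiality hypotheses, this determines the optimal exponent of parallel depth in three cases: the order of an SDLCP, the condition number of a symmetric LCP, and the contraction gap of an AVE.

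Two questions are left open. The first is the exponent in $n$ over the orthant, where we obtain only $1/4$. A certified fingerprint over the orthant with $D\le\eta^{-c-o(1)}$ and $S,D,\Gamma=T^{o(1)}$, constructible in time $T^{o(1)}$ and with $1/\eta=(\log T)^{\omega(1)}$, would give the exponent $1/(c+1)$; Lemma 5 achieves $c=3$. The second is whether the exponents in $n$ can be obtained from a hypothesis on programs with $T^{o(1)}$ registers.
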